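\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\slit}{T^{\ast}M\setminus 0}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title[The extended geodesic field is intrinsic]{The extended geodesic field of a Pontryagin-type $C^0$-Finsler manifold is intrinsic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 49K15, 53B40; Secondary 49J52, 53C22}

\begin{document}

\begin{abstract}
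The unit spheres of a Pontryagin-type $C^0$-Finsler structure $F$ are locally parametrized by a control system of $C^1$ unit vector fields. The maximum principle turns such a system into a multivalued vector field $\E$, the extended geodesic field. Rodrigues and Fukuoka gave a sufficient condition for $\E$ to be independent of the system, and verified it for homogeneous structures and for fiberwise $C^1$ structures. We prove that no condition is needed: $\E$ is always the symplectic dual of the Clarke gradient of the dual norm $F_\ast$. This holds in a strictly larger class of structures, where the controls range over any compact metric space and only have to cover the unit spheres. In this class, a path parametrized by arc length is an extremal if and only if its first variation of length is nonnegative, so minimizing paths have global lifts. Moreover, $\E$ can be recovered from the geodesic sprays of smooth approximations of $F$, and it is invariant under distance-preserving bijections. The independence fails if the vector fields are allowed to have norm less than one, or if their derivatives are locally bounded instead of jointly continuous.
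\end{abstract}

\maketitle

\section{Introduction}

Rodrigues and Fukuoka \cite{Addendum} studied when the extended geodesic field of a Pontryagin-type $C^0$-Finsler manifold is determined by the Finsler structure, and when a minimizing path lifts to one of its integral curves outside a single coordinate neighborhood. The purpose of this paper is to show that both properties always hold.

Let $M$ be a smooth $n$-dimensional manifold. We consider $C^0$-Finsler structures on $M$, that is, continuous functions $F:TM\to\R$ whose restrictions $F_x$ to the tangent spaces are asymmetric norms. We write $S_F[x]$ and $B_F[x]$ for the unit sphere and the closed unit ball of $F_x$, and $F_\ast(x,\alpha)=\max_{v\in S_F[x]}\alpha(v)$ for the dual norm. For $\alpha\neq0$ and $v\in S_F[x]$, put
\begin{align*}
\Sigma(x,\alpha)&=\{y\in S_F[x]:\alpha(y)=F_\ast(x,\alpha)\},\\
N(x,v)&=\{\beta\in T_x^\ast M:\beta(v)=F_\ast(x,\beta)=1\}.
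\end{align*}
The first set is the face of $B_F[x]$ exposed by $\alpha$, and the second is the subdifferential of $F_x$ at $v$. Both are nonempty, compact and convex.

In coordinates, $|\cdot|$ is the Euclidean norm, covectors are rows, and $DX(x)$ is the Jacobian matrix of a vector field $X$. The vector $v^i\frac{\partial}{\partial x^i}+\xi_i\frac{\partial}{\partial\alpha_i}$ tangent to $T^\ast M$ is written $(v,\xi)$. The canonical symplectic form is $\omega=d\alpha_i\wedge dx^i$.

If $F$ is a Finsler structure in the classical sense (smooth off the zero section and strongly convex), its geodesics are governed by the geodesic spray. A substitute for the spray in the nonsmooth case was introduced in \cite{FR} by means of Pontryagin's maximum principle. We use the following extension of the definition given there.

\begin{definition}\label{def:family}
Let $U\subset M$ be open and let $K$ be a compact metric space. A family $\F=\{X_u\}_{u\in K}$ of $C^1$ vector fields on $U$ is a \emph{weak $F$-family} if
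\begin{enumerate}
\item[(F1)] $\{X_u(x):u\in K\}=S_F[x]$ for every $x\in U$;
\item[(F2)] $X_u(x)$ is jointly continuous in $(x,u)$;
\item[(F3)] in coordinates, $DX_u(x)$ is jointly continuous in $(x,u)$.
\end{enumerate}
It is an \emph{$F$-family} if, in addition, $K=S^{n-1}$ and each map $u\mapsto X_u(x)$ is a homeomorphism onto $S_F[x]$. The structure $F$ is of \emph{(weak) Pontryagin type} if every point of $M$ has a neighborhood carrying a (weak) $F$-family.
\end{definition}

The $F$-families and the Pontryagin-type structures are those of \cite{FR,Addendum}. The weak class is strictly larger (Proposition \ref{prop:larger}).

Each control $u$ has a Hamiltonian $H_u(x,\alpha)=\alpha(X_u(x))$. The equation $dH_u=\omega(\cdot,\vec H_u)$ gives $\vec H_u(x,\alpha)=(X_u(x),-\alpha DX_u(x))$.

\begin{definition}\label{def:field}
The \emph{extended geodesic field} of $\F$ is
\begin{equation}\label{eq:field}
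\E_\F(x,\alpha)=\{\vec H_u(x,\alpha):H_u(x,\alpha)=F_\ast(x,\alpha)\},
\qquad (x,\alpha)\in T^\ast U\setminus0.
\end{equation}
A \emph{Pontryagin extremal} is a locally absolutely continuous curve $\gamma$ in $T^\ast U\setminus 0$ with $\dot\gamma\in\E_\F(\gamma)$ almost everywhere. Its projection to $U$ is an \emph{extremal}.
\end{definition}

By \cite[Theorem 4.4]{FR}, as corrected in \cite{Addendum}, a minimizing path parametrized by arc length is an extremal provided that it stays in the domain of one $F$-family. The obstacle to a global theory is that \eqref{eq:field} involves the matrices $DX_u$, which change with the family.

The main theorem of \cite{Addendum} deals with this obstacle under an additional hypothesis. Suppose that, for each maximizing control $u$ at $(x_0,\alpha_0)$, the covector $\alpha_0$ extends to a $1$-form $\beta$, continuous at $x_0$, such that $\beta(X_u)$ and $F_\ast(\beta)$ have zero derivative at $x_0$. Then $\E_\F(x_0,\alpha_0)$ is the same for all $F$-families \cite[Theorem 2.1]{Addendum}. The hypothesis is verified there for invariant structures on homogeneous spaces, and when $B_F[x_0]$ has a unique supporting hyperplane at each point of $\Sigma(x_0,\alpha_0)$. Global lifts of minimizing paths are obtained when a global family exists, as on Lie groups, and when every $F_x$ is $C^1$ off the origin. These results leave open the general case of unit balls with corners.

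In Section \ref{sec:main} we remove the hypothesis. For every structure of weak Pontryagin type, we give two formulas for $\E_\F$, one in terms of $F_\ast$ and one in terms of $F$ (Theorem \ref{thm:main}). They say that the maximum principle coincides here with Clarke's Hamiltonian inclusion and with his Euler--Lagrange inclusion \cite{ClarkeBook}. For general nonsmooth problems these are different conditions; see \cite{LR,RockDual,Ioffe} for the relations among them. That the \emph{convex hull} of $\E_\F$ is intrinsic follows at once from a formula of Clarke \cite{Clarke75}. The new point is a rigidity property of unit vector fields (Lemma \ref{lem:key}), which makes the convex hull unnecessary.

In Section \ref{sec:spray} we show that $\E$ has the basic properties of a geodesic spray, for every structure of weak Pontryagin type. It has integral curves through every point, its extremals are characterized by the first variation of length, it is a limit of smooth sprays, and it is determined by the distance function. In Section \ref{sec:hyp} we extend the independence to sub-Finsler systems and give examples that delimit the hypotheses.

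\section{Main theorem}\label{sec:main}

We first recall two facts from nonsmooth analysis. Let $h$ be a locally Lipschitz function on a manifold. Its Clarke gradient $\partial h(p)$ is the convex hull of the limits of $dh(p_k)$, where $p_k\to p$ are points of differentiability. It is nonempty and compact, and $p\mapsto\partial h(p)$ is locally bounded and has closed graph. In coordinates,
\begin{equation}\label{eq:clarke}
\zeta\in\partial h(p)\iff
\zeta(e)\le \limsup_{p'\to p,\ t\downarrow0}\frac{h(p'+te)-h(p')}{t}
\quad\text{for all }e
\end{equation}
(see \cite[Sections 2.1 and 2.5]{ClarkeBook}). Next, suppose that $h=\max_{u\in K}h_u$, where $K$ is a compact metric space and $h_u(p)$, $dh_u(p)$ are continuous in $(p,u)$. Then $h$ is locally Lipschitz and, by \cite[Theorem 2.1]{Clarke75},
\begin{equation}\label{eq:max}
\partial h(p)=\conv\{dh_u(p):h_u(p)=h(p)\}.
\end{equation}

For a locally Lipschitz function $h$ on $T^\ast M$ we set
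\[
\vec\partial h(p)=\{Z\in T_p(T^\ast M):\omega(\cdot,Z)\in\partial h(p)\}.
\]
Given $v\in S_F[x]$, a \emph{test field at $(x,v)$} is a vector field $Y$ defined near $x$ and differentiable at $x$, such that
\[
Y(x)=v\qquad\text{and}\qquad F(x',Y(x'))\le1+o(|x'-x|)\quad\text{as }x'\to x.
\]

\begin{theorem}\label{thm:main}
Let $(M,F)$ be of weak Pontryagin type. Then $F$ and $F_\ast$ are locally Lipschitz. For every weak $F$-family $\F$ on an open set $U$ and every $(x,\alpha)\in T^\ast U\setminus0$, the following statements hold.
\begin{enumerate}
\item\label{it:ham} $\E_\F(x,\alpha)=\vec\partial F_\ast(x,\alpha)$.
\item\label{it:graph} The projection $(v,\xi)\mapsto v$ is an affine bijection from the convex set $\E_\F(x,\alpha)$ onto $\Sigma(x,\alpha)$. The element over $v$ is $(v,-\alpha DY(x))$, where $Y$ is any test field at $(x,v)$.
\item\label{it:lag} If $F_\ast(x,\alpha)=1$, then, in natural coordinates $(x,y)$ on $TM$,
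\[
\E_\F(x,\alpha)=\{(v,\xi):v\in S_F[x],\ \xi_i\,dx^i+\alpha_i\,dy^i\in\partial F(x,v)\}.
\]
\end{enumerate}
In particular, all the fields $\E_\F$ are restrictions of a single field $\E=\vec\partial F_\ast$ on $\slit$, which depends only on $F$.
\end{theorem}

\begin{remark}
From now on, Pontryagin extremals and extremals of $(M,F)$ refer to this global field $\E$. They may be defined on any interval.
\end{remark}

The theorem is local. In the next three lemmas, $U\subset\R^n$ is open, $F:U\times\R^m\to\R$ is a continuous family of asymmetric norms, and the maps $X_u:U\to\R^m$ satisfy (F1)--(F3). We need $m\neq n$ only in Subsection \ref{sub:subfinsler}. Fix $x\in U$ and $v\in S_F[x]$, and put
\[
\varphi(z)=\lim_{\lambda\downarrow0}\frac{F(x,v+\lambda z)-1}{\lambda}
=\max_{\alpha\in N(x,v)}\alpha(z),\qquad z\in\R^m.
\]
The second equality is the usual formula for the directional derivative of a convex function.

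\begin{lemma}\label{lem:upper}
Let $Y$ be a test field at $(x,v)$. If $w\in\R^n$, $t_k\downarrow0$ and $z_k\to z$, then
\[
\limsup_{k\to\infty}\frac{F(x+t_kw,v+t_kz_k)-1}{t_k}\le\varphi(z-DY(x)w).
\]
\end{lemma}

\begin{proof}
Set $x_k=x+t_kw$ and $Y_k=Y(x_k)$. Then $v+t_kz_k=Y_k+t_k\bar z_k$, where $\bar z_k\to\bar z=z-DY(x)w$. Fix $\lambda>0$. For $t_k<\lambda$, the convexity of $F_{x_k}$ gives
\[
\frac{F(x_k,Y_k+t_k\bar z_k)-F(x_k,Y_k)}{t_k}
\le\frac{F(x_k,Y_k+\lambda\bar z_k)-F(x_k,Y_k)}{\lambda}.
\]
The right side tends to $(F(x,v+\lambda\bar z)-1)/\lambda$, because $F$ is continuous. Since $F(x_k,Y_k)\le1+o(t_k)$, this number bounds the upper limit in the statement. Now let $\lambda\downarrow0$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:key}
If $Y$ and $\tilde Y$ are test fields at $(x,v)$, then
\[
\alpha DY(x)=\alpha D\tilde Y(x)\qquad\text{for every }\alpha\in N(x,v).
\]
Consequently, for each $\alpha\ne0$ there is an affine map $\eta_\alpha$ on $\Sigma(x,\alpha)$ such that $\alpha DY(x)=\eta_\alpha(y)$ for every $y\in\Sigma(x,\alpha)$ and every test field $Y$ at $(x,y)$.
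\end{lemma}

\begin{proof}
Let $z$ be a point where $\varphi$ is differentiable, and take $t_k\downarrow0$. Then
\[
r_k:=F(x,v+t_kz)=1+t_k\varphi(z)+o(t_k).
\]
By (F1) there are controls $u_k$ with $r_kX_{u_k}(x)=v+t_kz$. Passing to a subsequence, we may assume that $u_k\to u$. These choices do not involve $Y$ or $\tilde Y$.

Let $w\in\R^n$. We have $r_kX_{u_k}(x+t_kw)=v+t_kz_k$, where
\[
z_k=z+r_k\int_0^1DX_{u_k}(x+st_kw)w\,ds\longrightarrow z+DX_u(x)w
\]
by (F3). Since $X_{u_k}$ is a unit field, $F(x+t_kw,v+t_kz_k)=r_k$. Lemma \ref{lem:upper} therefore yields
\[
\varphi(z)\le\varphi\bigl(z+(DX_u(x)-DY(x))w\bigr)\qquad\text{for all }w\in\R^n.
\]
The right side has a minimum at $w=0$, and it is differentiable there. Hence
\[
d\varphi(z)DY(x)=d\varphi(z)DX_u(x).
\]
The same identity holds for $\tilde Y$, with the same $u$. Thus $L=DY(x)-D\tilde Y(x)$ satisfies $d\varphi(z)L=0$.

The function $\varphi$ is Lipschitz, so it is differentiable almost everywhere. For each $w$, we have shown that its derivative in the direction $Lw$ vanishes almost everywhere. It follows that $\varphi$ is invariant under translations in that direction, and $\varphi(\pm Lw)=\varphi(0)=0$. This means that $\alpha(Lw)=0$ for all $\alpha\in N(x,v)$, which is the first assertion.

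If $y\in\Sigma(x,\alpha)$, then $\alpha/F_\ast(x,\alpha)\in N(x,y)$, and some $X_u$ is a test field at $(x,y)$. So $\eta_\alpha(y)$ is well defined. Let $y_j=X_{u_j}(x)\in\Sigma(x,\alpha)$ for $j=0,1$, and let $s\in[0,1]$. The point $y_s=(1-s)y_0+sy_1$ lies in $\Sigma(x,\alpha)$. The field $(1-s)X_{u_0}+sX_{u_1}$ has norm at most $1$, so it is a test field at $(x,y_s)$. Therefore $\eta_\alpha(y_s)=(1-s)\eta_\alpha(y_0)+s\eta_\alpha(y_1)$.
\end{proof}

\begin{lemma}\label{lem:F}
The function $F$ is locally Lipschitz. If $X_u(x)=v$, then for all $(w,z)\in\R^n\times\R^m$,
\begin{equation}\label{eq:dir}
\lim_{t\downarrow0}\frac{F(x+tw,v+tz)-1}{t}=\max_{\alpha\in N(x,v)}\alpha(z-DX_u(x)w).
\end{equation}
Moreover,
\begin{equation}\label{eq:dF}
\partial F(x,v)=\{(-\alpha DX_u(x),\alpha):\alpha\in N(x,v)\}.
\end{equation}
\end{lemma}

\begin{proof}
Over a closed ball in $U$ there is a constant $C$ which bounds all the matrices $DX_{u'}$ and is a Lipschitz constant for all the norms $F_{x'}$. Let $x',x''$ lie in this ball, and write a vector $y$ as $rX_{u'}(x')$, where $r=F(x',y)$. Then
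\[
|F(x'',y)-F(x',y)|=r\,|F(x'',X_{u'}(x'))-F(x'',X_{u'}(x''))|\le C^2r|x''-x'|.
\]
Hence $F$ is locally Lipschitz.

Lemma \ref{lem:upper} bounds the upper limit in \eqref{eq:dir} by the right side. Let $t_k\downarrow0$ realize the lower limit. Write $v+t_kz=r_kX_{u_k}(x+t_kw)$ with $r_k=F(x+t_kw,v+t_kz)$. We may assume that $u_k\to\bar u$, and then $X_{\bar u}(x)=v$. For $\alpha\in N(x,v)$, condition (F3) gives
\[
r_k\ge\alpha(r_kX_{u_k}(x))=1+t_k\,\alpha(z-DX_{\bar u}(x)w)+o(t_k).
\]
By Lemma \ref{lem:key}, $\alpha DX_{\bar u}(x)=\alpha DX_u(x)$. This proves \eqref{eq:dir}.

Let $\Lambda$ be the convex set on the right side of \eqref{eq:dF}. By \eqref{eq:dir} and \eqref{eq:clarke}, $\Lambda\subset\partial F(x,v)$. Conversely, suppose that $F$ is differentiable at points $(x_k,y_k)\to(x,v)$, and write $y_k=r_kX_{u_k}(x_k)$ with $r_k=F(x_k,y_k)$. The vertical derivative $\alpha_k$ of $F$ at $(x_k,y_k)$ belongs to $N(x_k,X_{u_k}(x_k))$. Differentiating the identity $F(x',r_kX_{u_k}(x'))=r_k$ at $x'=x_k$, we get
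\[
dF(x_k,y_k)=(-r_k\alpha_kDX_{u_k}(x_k),\alpha_k).
\]
Every limit of these covectors has the form $(-\alpha DX_{\bar u}(x),\alpha)$ with $X_{\bar u}(x)=v$ and $\alpha\in N(x,v)$. It belongs to $\Lambda$ by Lemma \ref{lem:key}. Thus $\partial F(x,v)\subset\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (F1) and Lemma \ref{lem:key},
\[
\E_\F(x,\alpha)=\{(v,-\eta_\alpha(v)):v\in\Sigma(x,\alpha)\}.
\]
This is the graph of an affine map over a convex set, and Item \eqref{it:graph} follows.

Since $F_\ast=\max_uH_u$, the function $F_\ast$ is locally Lipschitz, and \eqref{eq:max} gives $\vec\partial F_\ast(x,\alpha)=\conv\E_\F(x,\alpha)$. We have just seen that $\E_\F(x,\alpha)$ is convex, so Item \eqref{it:ham} holds.

Finally, $F$ is locally Lipschitz by Lemma \ref{lem:F}. If $F_\ast(x,\alpha)=1$ and $v\in S_F[x]$, then $v\in\Sigma(x,\alpha)$ if and only if $\alpha\in N(x,v)$. So Item \eqref{it:lag} follows from \eqref{eq:dF}.
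\end{proof}

We can now say exactly how much of $F$ is recorded by $\E$ over one point.

\begin{corollary}\label{cor:jet}
Let $F$ and $\tilde F$ be structures of weak Pontryagin type on $M$, with fields $\E$ and $\tilde\E$, and let $x_0\in M$. Then $\E(x_0,\alpha)=\tilde\E(x_0,\alpha)$ for all $\alpha\neq0$ if and only if
\begin{equation}\label{eq:contact}
\sup_{y\neq0}\left|\frac{\tilde F(x,y)}{F(x,y)}-1\right|=o(|x-x_0|)\qquad\text{as }x\to x_0.
\end{equation}
\end{corollary}

\begin{proof}
Take weak families $\{X_u\}$ and $\{\tilde X_{\tilde u}\}$ for $F$ and $\tilde F$ near $x_0$. If \eqref{eq:contact} holds, then $F_{x_0}=\tilde F_{x_0}$, and each $X_u$ is a test field for $\tilde F$ at $(x_0,X_u(x_0))$. The two fields agree over $x_0$ by Theorem \ref{thm:main}\eqref{it:graph}.

Suppose now that they agree over $x_0$. The two unit balls at $x_0$ then have the same exposed faces, so $F_{x_0}=\tilde F_{x_0}$. Let $x_k\to x_0$ and $|\alpha_k|=1$. Choose $u_k$ with $F_\ast(x_k,\alpha_k)=\alpha_k(X_{u_k}(x_k))$, and $\tilde u_k$ with $\tilde X_{\tilde u_k}(x_0)=X_{u_k}(x_0)$. Consider any subsequence along which $(\alpha_k,u_k,\tilde u_k)$ converges, say to $(\alpha,u,\tilde u)$. Then $X_u(x_0)=\tilde X_{\tilde u}(x_0)\in\Sigma(x_0,\alpha)$, and Theorem \ref{thm:main}\eqref{it:graph} gives $\alpha DX_u(x_0)=\alpha D\tilde X_{\tilde u}(x_0)$. By (F3),
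\[
F_\ast(x_k,\alpha_k)-\tilde F_\ast(x_k,\alpha_k)
\le\alpha_k\bigl(X_{u_k}(x_k)-\tilde X_{\tilde u_k}(x_k)\bigr)=o(|x_k-x_0|).
\]
By compactness and homogeneity, $F_\ast\le(1+o(|x-x_0|))\tilde F_\ast$ uniformly on $T_x^\ast M$. Dualizing, $\tilde F\le(1+o(|x-x_0|))F$. Exchanging $F$ and $\tilde F$ completes the proof.
\end{proof}

\section{What $\E$ shares with the geodesic spray}\label{sec:spray}

In this section we derive the global consequences of Theorem \ref{thm:main}. None of them requires symmetry, strict convexity or differentiability of the norms.

\subsection{Extremals and the first variation}

\begin{proposition}[Existence and conservation]\label{prop:exist}
Let $(M,F)$ be of weak Pontryagin type. Then $F_\ast$ is constant along every Pontryagin extremal. For each $p\in\slit$ there is a Pontryagin extremal $\gamma$, defined near $0$, with $\gamma(0)=p$. If $M$ is compact, $\gamma$ can be defined on $\R$.
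\end{proposition}

\begin{proof}
Let $\gamma$ be a Pontryagin extremal. At almost every $t$, the locally absolutely continuous function $F_\ast\circ\gamma$ is differentiable and $\dot\gamma(t)=\vec H_u(\gamma(t))$ for a maximizing control $u$ of a local family. The nonnegative function $(F_\ast-H_u)\circ\gamma$ vanishes at $t$. Hence $(F_\ast\circ\gamma)'(t)=dH_u(\vec H_u)=0$.

By Theorem \ref{thm:main}, $\E$ is upper semicontinuous with nonempty compact convex values. A differential inclusion with these properties has a local solution for every initial point \cite[Section 2.1]{AC}. We apply this to $\E$ and to $-\E$. If $M$ is compact, solutions stay in a compact level set of $F_\ast$, on which $\E$ is bounded, so they can be continued for all time.
\end{proof}

Paths will be locally Lipschitz, and $\ell(x)=\int F(x,\dot x)\,dt$ denotes length. A path $x:I\to M$ is \emph{minimizing} if its restriction to each compact interval is shortest among the paths with the same endpoints.

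Fix an auxiliary smooth Riemannian metric. A \emph{variation field} of $x$ is a Lipschitz vector field $W$ along $x|_{[a,b]}$, for some $[a,b]\subset I$ with $a<b$, which vanishes at $a$ and $b$. Put $x_s(t)=\exp_{x(t)}(sW(t))$ for $t\in[a,b]$, and
\[
\delta\ell(W)=\lim_{s\downarrow0}\frac{\ell(x_s)-\ell(x_0)}{s}.
\]

\begin{theorem}\label{thm:variation}
Let $(M,F)$ be of weak Pontryagin type, and let $x:I\to M$ be parametrized by arc length on any interval $I$. Then $\delta\ell(W)$ exists for every variation field $W$, and $x$ is an extremal if and only if $\delta\ell(W)\ge0$ for all $W$. In particular, every minimizing path parametrized by arc length is the projection of a single Pontryagin extremal.
\end{theorem}

\begin{proof}
Divide $I$ into a locally finite collection of compact intervals, each mapped into a coordinate domain carrying a weak $F$-family. On each of them, (F1) and Filippov's measurable selection lemma \cite[Theorem 8.2.10]{AF} give a measurable control with $\dot x(t)=X_{u(t)}(x(t))$ almost everywhere. The matrix $A(t)=DX_{u(t)}(x(t))$ is bounded and measurable there.

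Fix $t_0\in I$ and put $V=T_{x(t_0)}M$. Solve $\dot W=A(t)W$ on the successive intervals, matching the solutions as tangent vectors at the common endpoints. This defines linear isomorphisms $P_t:V\to T_{x(t)}M$, with $P_{t_0}=\mathrm{id}$. Both $P_t$ and $P_t^{-1}$ are locally Lipschitz in $t$.

\emph{Step 1: the first variation.} In each chart, $x_s=x+sW+O(s^2)$ and $\dot x_s=\dot x+s\dot W+O(s^2)$, uniformly for almost all $t$. Write $W(t)=P_tz(t)$, so that $\dot W-AW=P_t\dot z$. Since $F$ is locally Lipschitz, \eqref{eq:dir} and dominated convergence give
\begin{equation}\label{eq:variation}
\delta\ell(W)=\int_a^b\sigma_t(\dot z(t))\,dt,
\qquad
\sigma_t(e):=\max_{\alpha\in N(x(t),\dot x(t))}\alpha(P_te).
\end{equation}
The function $\sigma_t(e)$ is sublinear in $e\in V$ and satisfies $|\sigma_t(e)|\le C|e|$ on $[a,b]$. It is measurable in $t$, being a limit of difference quotients of $F$.

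\emph{Step 2: the lifts of $x$.} Consider the compact sets
\[
Q[a,b]=\{\beta\in V^\ast:\beta P_t^{-1}\in N(x(t),\dot x(t))\text{ for almost all }t\in[a,b]\}.
\]
The curves $\alpha(t)=\beta P_t^{-1}$ are exactly the solutions of $\dot\alpha=-\alpha A$. So, if $\beta$ belongs to every $Q[a,b]$, then $(x,\alpha)$ is a Pontryagin extremal on $I$.

Conversely, let $(x,\alpha)$ be a Pontryagin extremal. By Proposition \ref{prop:exist}, after multiplying $\alpha$ by a positive constant we have $F_\ast(x,\alpha)=1$. Theorem \ref{thm:main}\eqref{it:graph} shows that $\alpha\in N(x,\dot x)$ and $\dot\alpha=-\alpha A$ almost everywhere, whichever controls were selected above. Thus $\alpha(t_0)$ belongs to every $Q[a,b]$.

The sets $Q[a,b]$ decrease as $[a,b]$ grows. By compactness, $x$ is an extremal if and only if each $Q[a,b]$ is nonempty.

\emph{Step 3: duality.} If $\beta\in Q[a,b]$, then $\beta\le\sigma_t$ almost everywhere. By \eqref{eq:variation},
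\[
\delta\ell(W)\ge\int_a^b\beta(\dot z)\,dt=0.
\]

For the converse we use a convex form of the du Bois-Reymond lemma. Assume that $\delta\ell(W)\ge0$ for all variation fields on $[a,b]$. The sublinear functional $q(\zeta)=\int_a^b\sigma_t(\zeta(t))\,dt$ on $L^\infty([a,b],V)$ is then nonnegative on the subspace $\{\int_a^b\zeta=0\}$. By the Hahn--Banach theorem, some linear functional bounded above by $q$ vanishes on this subspace. It has the form $\zeta\mapsto\beta(\int_a^b\zeta)$ with $\beta\in V^\ast$.

Take $\zeta=\mathbf 1_Je$, where $J\subset[a,b]$ is measurable and $e$ ranges over a countable dense subset of $V$. We obtain $\beta\le\sigma_t$ for almost all $t$. Since $N(x(t),\dot x(t))$ is compact and convex, this says that $\beta\in Q[a,b]$.
\end{proof}

\begin{remark}
The condition $\delta\ell\ge0$ cannot be replaced by local minimality. Fukuoka, Prudencio and Rodrigues \cite{FPR} found extremals of left-invariant polyhedral structures which are not locally minimizing.
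\end{remark}

\subsection{Limits of geodesic sprays}

For a classical Finsler structure, $\E$ is the Hamiltonian vector field of $F_\ast$, and $F_\ast\E$ is the Legendre transform of the geodesic spray \cite[Theorem 4.9]{FR}. A \emph{smooth approximation} of $F$ is a sequence of classical Finsler structures $F_k$ converging to $F$ uniformly on compact subsets of $TM$. We write $\E_k$ for their fields. Fukuoka and Setti constructed such approximations in \cite{FS1}, and studied the convergence of extremals for strongly convex left-invariant structures in \cite{FS2}. The next result identifies $\E$ as the part of the limit which is common to all approximations.

\begin{theorem}\label{thm:limit}
Let $(M,F)$ be of weak Pontryagin type, $p\in\slit$ and $Z\in T_p(T^\ast M)$. Then $Z\in\E(p)$ if and only if, for every smooth approximation of $F$, there are points $p_k\to p$ with $\E_k(p_k)\to Z$.
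\end{theorem}

\begin{proof}
By homogeneity, $F_k\to F$ uniformly on compact sets if and only if the dual norms $F_{k\ast}$ converge to $F_\ast$ in the same sense.

Let $Z=\vec H_u(p)$, where $u$ is a maximizing control. We use the standard stability argument from the theory of viscosity solutions. On a small closed coordinate ball centered at $p$, let $p_k$ minimize $F_{k\ast}-H_u+|\cdot-p|^2$. These functions converge uniformly to $F_\ast-H_u+|\cdot-p|^2$, whose only minimum point is $p$. Hence $p_k\to p$, and for large $k$,
\[
dF_{k\ast}(p_k)=dH_u(p_k)-2\langle p_k-p,\cdot\rangle\longrightarrow dH_u(p).
\]
Thus $\E_k(p_k)\to Z$.

For the converse, it is enough to construct one smooth approximation for which every such limit lies in $\E$. Take a locally finite partition of unity $\{\chi_i\}$ with compact supports in coordinate domains. In the $i$-th chart, for $x$ near $\supp\chi_i$, set
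\[
h_{i,k}(x,\alpha)=\int F_\ast(x+w,\alpha A)\,\mu_{i,k}(w,A)\,dw\,dA.
\]
Here $\mu_{i,k}$ is a smooth probability density on $\R^n\times GL(n,\R)$ whose support is small and shrinks to $(0,\mathrm{Id})$ as $k\to\infty$.

Each $h_{i,k}(x,\cdot)$ is an asymmetric norm. Near a covector $\alpha_0\neq0$ we can write $\alpha=\alpha_0R(\alpha)$, with $R$ smooth and invertible. The substitution $x'=x+w$, $A'=R(\alpha)A$ moves all dependence on $(x,\alpha)$ to the density. Hence $h_{i,k}$ is smooth for $\alpha\neq0$. Let $\|\cdot\|$ be a smooth Riemannian norm on $T^\ast M$, and put
\[
h_k=\sum_i\chi_ih_{i,k}+\frac1k\|\cdot\|.
\]
The vertical Hessian of $h_k$ is nonnegative and its kernel is the radial line. So the vertical Hessian of $h_k^2$ is positive definite, and by Legendre duality $h_k=F_{k\ast}$ for a classical Finsler structure $F_k$. Also $h_k\to F_\ast$ uniformly on compact sets.

Let $p_k\to p$. Only the finitely many indices $i$ for which $p$ lies over $\supp\chi_i$ matter. The function $h_{i,k}$ is an average of compositions of the locally Lipschitz function $F_\ast$ with affine maps tending to the identity. Therefore $dh_{i,k}(p_k)$ is bounded and, for each vector $e$,
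\[
\limsup_{k\to\infty}dh_{i,k}(p_k)(e)\le\limsup_{p'\to p,\ t\downarrow0}\frac{F_\ast(p'+te)-F_\ast(p')}{t}.
\]
By \eqref{eq:clarke}, the accumulation points of $dh_{i,k}(p_k)$ lie in $\partial F_\ast(p)$. Moreover, the term $\sum_ih_{i,k}\,d\chi_i$ at $p_k$ tends to $F_\ast(p)\sum_id\chi_i=0$. Since $\partial F_\ast(p)$ is convex, it contains all accumulation points of $dh_k(p_k)$. So $\E_k(p_k)\to Z$ implies $Z\in\vec\partial F_\ast(p)$, and this set is $\E(p)$ by Theorem \ref{thm:main}.
\end{proof}

\subsection{Dependence on the distance}

On a connected manifold, let $d_F$ be the possibly asymmetric distance given by the infimum of lengths. The Binet--Legendre metric of $F$ is the Riemannian metric whose inverse matrix is
\begin{equation}\label{eq:BL}
g^{ij}(x)=n\,\frac{\int_{S^{n-1}}\theta^i\theta^jF(x,\theta)^{-n-2}\,d\theta}{\int_{S^{n-1}}F(x,\theta)^{-n}\,d\theta}.
\end{equation}
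We use the following case of a theorem of Matveev and Troyanov \cite[Theorem A]{MT}: if $F_1$ and $F_2$ have Binet--Legendre metrics of class $C^1$, then every distance-preserving bijection $\Phi$ is of class $C^2$ and satisfies $\Phi^\ast F_2=F_1$.

\begin{theorem}\label{thm:isometry}
Let $(M_1,F_1)$ and $(M_2,F_2)$ be connected and of weak Pontryagin type. Every distance-preserving bijection $\Phi:(M_1,d_{F_1})\to(M_2,d_{F_2})$ is a $C^2$ diffeomorphism, and its cotangent lift carries the extended geodesic field of $F_1$ onto that of $F_2$.
\end{theorem}

\begin{proof}
We first show that \eqref{eq:BL} is $C^1$ whenever $F$ is of weak Pontryagin type. Fix $x$. The convex homogeneous function $F_x$ is differentiable at almost every $\theta\in S^{n-1}$. For such $\theta$, Lemma \ref{lem:F} and homogeneity show that $\partial F(x,\theta)$ is a single covector, whose components are the partial derivatives of $F$ at $(x,\theta)$. Since $F$ is locally Lipschitz, both integrals in \eqref{eq:BL} can be differentiated under the integral sign at every $x$.

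Let $x_k\to x$. For almost every $\theta$, the set $\partial F(x,\theta)$ and all the sets $\partial F(x_k,\theta)$ are singletons. As $\partial F$ is locally bounded and has closed graph, $\partial F(x_k,\theta)\to\partial F(x,\theta)$. By dominated convergence, the partial derivatives of both integrals are continuous.

The theorem quoted above now applies to $\Phi$ and $\Phi^{-1}$. The cotangent lift $\hat\Phi$ is therefore a $C^1$ symplectic diffeomorphism with $F_{2\ast}\circ\hat\Phi=F_{1\ast}$. It maps $\vec\partial F_{1\ast}$ onto $\vec\partial F_{2\ast}$, and Theorem \ref{thm:main} finishes the proof.
\end{proof}

\section{How far the hypotheses can be relaxed}\label{sec:hyp}

\subsection{Sub-Finsler systems}\label{sub:subfinsler}

Let $E\to M$ be a smooth vector bundle, and let $F:E\to\R$ be a continuous fiberwise asymmetric norm. Let $\rho:E\to TM$ be a smooth bundle morphism, whose rank may vary. As in \cite{BBLS}, the sets $\rho(B_F[x])$ are the unit balls of a sub-Finsler structure. Their support function is
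\[
H(x,\alpha)=\max\{\alpha(y):y\in\rho(B_F[x])\}.
\]

\begin{proposition}[Sub-Finsler case]
Let $\{X_u\}_{u\in K}$ be $C^1$ sections of $E$ over $U$ satisfying (F1)--(F3). Put $H_{r,u}(x,\alpha)=r\,\alpha(\rho X_u(x))$ for $(r,u)\in[0,1]\times K$. Then, for all $p\in T^\ast U$,
\[
\{\vec H_{r,u}(p):H_{r,u}(p)=H(p)\}=\vec\partial H(p).
\]
Thus the left side depends only on the sets $\rho(B_F[x])$, also at the abnormal covectors, where $H=0$.
\end{proposition}

\begin{proof}
By \eqref{eq:max}, it suffices to show that the left side is convex. Trivialize $E$, and let $p=(x,\alpha)$, $\beta=\alpha\rho(x)$ and $y=rX_u(x)$. Then
\[
dH_{r,u}(p)(w,\xi)=\xi\rho(x)y+\alpha\,(D\rho(x)w)\,y+r\beta DX_u(x)w.
\]
If $\beta=0$, all controls maximize, and this is a linear function of $y\in B_F[x]$. If $\beta\neq0$, the maximizing controls are those with $r=1$ and $y\in\Sigma(x,\beta)$. By Lemma \ref{lem:key}, the last term is then $\eta_\beta(y)w$, which is affine in $y$. In both cases the set in question is an affine image of a convex set.
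\end{proof}

\subsection{Weak Pontryagin type}

\begin{proposition}\label{prop:larger}
There is a $C^0$-Finsler structure on $\R^2$ which is of weak Pontryagin type but not of Pontryagin type.
\end{proposition}

\begin{proof}
Write $s=x^1$. Let $\psi$ be smooth, with $\psi(s)=0$ for $s\le0$ and $\psi(s)>0$ for $s>0$. Define
\[
F(x,y)=|y|+\psi(s)\max\{|y^1|,|sy^2|\}.
\]
Consider the nowhere vanishing vector fields
\[
Y=(cs,\pm1),\quad c\in[-1,1],\qquad\text{and}\qquad
Y=(\pm(1-b+bs),\pm b),\quad b\in[0,1],
\]
with independent signs. They are indexed by a disjoint union of six compact intervals. A vector $y\neq0$ is a positive multiple of a field of the first kind if $|y^1|<s|y^2|$, and of the second kind otherwise. The norm $F(x,Y)$ equals $|Y|+s\psi(s)$ in the first case and $|Y|+(1-b+bs)\psi(s)$ in the second. It is smooth in $x$ and in the parameter. Hence the fields $Y/F(x,Y)$ form a weak $F$-family on $\R^2$.

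Let $V_\pm$ be the unit fields in the directions $(\pm s,1)$. Then $V_\pm(0)=(0,1)$ and $\partial_sV_\pm(0)=(\pm1,0)$. Suppose that $\{X_u\}$ is an $F$-family near $0$. For $x=(s,0)$ with $s>0$ small, let $u_\pm(s)$ be the control with $X_{u_\pm(s)}(x)=V_\pm(x)$.

The norm $F_x$ is not differentiable at $V_\pm(x)$, so $N(x,V_\pm(x))$ spans $T_x^\ast\R^2$. Lemma \ref{lem:key} gives $DX_{u_\pm(s)}(x)=DV_\pm(x)$. As $s\downarrow0$, both controls converge to the unique $u_0$ with $X_{u_0}(0)=(0,1)$. By (F3), $DV_+(0)=DX_{u_0}(0)=DV_-(0)$, a contradiction.
\end{proof}

\subsection{Two hypotheses that cannot be dropped}

Theorem \ref{thm:main} needs neither injectivity in the control nor a sphere as control set. The next two examples show that it does need unit length and the joint continuity in (F3).

\begin{example}[Fields of norm at most one]
On the open unit disc of $\R^2$ let $F(x,y)=|y|/(1+|x|)$, and put
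\[
X_{\theta,a}(x)=(1+\langle a,x\rangle)\,\theta,\qquad(\theta,a)\in S^1\times A,
\]
where $A$ is either the unit circle or the closed unit disc. Both families satisfy (F2) and (F3). At each $x$ they have the same set of values, which contains $S_F[x]$ and is contained in $B_F[x]$. For $|\alpha|=1$, identifying vectors with covectors, formula \eqref{eq:field} at $(0,\alpha)$ gives $\{(\alpha,-a):a\in A\}$. This set depends on the family.
\end{example}

\begin{example}[Bounded derivatives]
We construct two families of $C^1$ unit fields for the same $F$ which give different sets \eqref{eq:field}. They have all the properties of an $F$-family, except that $DX_u(x)$ is only locally bounded in $(x,u)$.

Write $s=x^1$ and, for $y=(t,\tau)\in\R^2$, set
\[
G(s,y)=\sqrt{s^2+t^2}-\sqrt2\,\sqrt{s^2+t^4}+5t^2+\tau^2.
\]
We have $\partial_t^2\sqrt{s^2+t^4}\le6$ and $10-6\sqrt2>1$. Hence $G(s,y)-|y|^2/2$ is convex and even in $y$. Also $G(s,0)\le0$. So $\{G(s,\cdot)\le1\}$ is the unit ball of a norm $F_x$, and these balls are locally uniformly bounded.

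Convexity along rays gives $|F-1|\le|G-1|$. Since $G$ is locally Lipschitz, so is $F$. Moreover, $G$ is smooth where $(s,t)\neq(0,0)$, and at such points of $\{G=1\}$ we have $d_yG(y)\ge1$. By the implicit function theorem, $F$ is smooth where $y\ne0$ and $(s,t)\neq(0,0)$.

For $u\in S^1$, define
\[
X_u^\pm(x)=\frac{Y_u^\pm(x)}{F(x,Y_u^\pm(x))},\qquad Y_u^\pm(x)=(u^1\pm su^2,u^2).
\]
Each of the two families is jointly continuous and parametrizes every $S_F[x]$ homeomorphically. The fields are locally Lipschitz, uniformly in $u$, and they are smooth if $u^1\neq0$.

If $u^1=0$, then $X_u^\pm(x)=r(s)\,u^2\,(\pm s,1)$, where $r=r(s)>0$ solves
\[
|s|\left(\sqrt{1+r^2}-\sqrt2\,\sqrt{1+r^4s^2}\right)+5r^2s^2+r^2=1.
\]
The left side is a smooth function of $(|s|,r)$, with partial derivatives $0$ and $2$ at $(0,1)$. Thus, near $s=0$, we have $r(s)=R(|s|)$ with $R$ smooth, $R(0)=1$ and $R'(0)=0$. So these fields are also $C^1$, and $\partial_sX^\pm_{(0,1)}(0)=(\pm1,0)$.

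Let $\alpha=dx^1+2\,dx^2$. On $B_F[0]$ we have $t+2\tau\le|t|+\tau^2+1\le2$, and $t+2\tau=2$ only at $(0,1)$. So $u=(0,1)$ is the only maximizing control at $(0,\alpha)$. Formula \eqref{eq:field} gives the vector $((0,1),-dx^1)$ for the family $X^+$ and the vector $((0,1),dx^1)$ for the family $X^-$.
\end{example}

\end{document}
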